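# A Short Proof of Convergence for Regularized Bilevel Problems with a Control-Affine Lower Level

Claude

*Autonomous unpublished manuscript*

Bayen and Mairet proved a convergence theorem for a regularization of optimistic bilevel problems whose lower level is a control-affine Mayer problem without terminal constraints. The parameter set is compact, and the dynamics are $C^1$ in the state, Lipschitz in the parameter and of linear growth. If the lower-level solutions are unique, or are all limits of regularized lower-level solutions, then the regularized values converge to the original value, and the regularized solutions converge along subsequences to solutions of the original problem. We give a short, self-contained proof of the full theorem. It rests on one Gronwall estimate, in which controls are compared through their primitives. The same argument gives existence of solutions without uniqueness or stability hypotheses. An example shows that the values need not converge without them.

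*Keywords:* Bilevel optimization, optimal control, regularization, Goh transformation.

*2020 Mathematics Subject Classification:* 49J15, 49J45, 49J53.

## 1. Introduction

When a system is believed to behave optimally, fitting its parameters to measurements is a bilevel problem. The upper level minimizes a misfit, and the lower level is an optimal control problem (OCP). Motivated by resource allocation in microalgae, Bayen and Mairet [3] study the case of a single-input control-affine OCP. Following [14] and earlier work, they add control directions of size $\varepsilon$, which makes the lower level accessible to shooting methods. Their main result, [3, Theorem 4.3], justifies the limit $\varepsilon\downarrow0$ under a uniqueness or an approximability hypothesis on the lower-level solutions.

The proof in [3] relies on the compactness theorem for approximate trajectories of differential inclusions [6, Chapter 4, Theorem 1.11], after which a control has to be associated with the limit trajectory. That theorem is applied separately for existence, for convergence at a fixed parameter, and for convergence with a moving parameter. Another standard route would use weak compactness of the controls in $L^2$, together with the fact that weak convergence of controls implies uniform convergence of trajectories. The proof of this fact in [16, Proposition 3.3] combines Gronwall's lemma with an additional step from pointwise to uniform convergence.

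Here we compare controls by the uniform distance between their primitives, and we treat $(\theta,\varepsilon)$ as a single parameter, with $\varepsilon=0$ included. One change of variable then bounds the distance between any two trajectories. It follows that the solutions of all the lower-level problems form a single compact set, and the theorem reduces to one chain of inequalities. No differential inclusion, measurable selection or weak compactness theorem is needed, and no result of [3] is used. Beyond elementary real analysis, the only tools are the Cauchy–Lipschitz theorem (with measurable time dependence), Gronwall's lemma and the Arzelà–Ascoli theorem.

The ingredients are classical, and our contribution is the short proof obtained by combining them. The change of variable is Goh's transformation [7] (see also [1, Section 4]), applied to a difference of trajectories rather than to a linearized system. It amounts to an integration by parts before Gronwall's lemma, a familiar device for oscillating inputs [8, 15]. Compactness of the graph of the solution map is the argument of Berge's maximum theorem [4], and its use for the existence of optimistic solutions can be found in [10, Theorem 3.5] and [13, Section 2.3]. The last step is the recovery sequence argument of variational convergence [2]; see [9] for the bilevel setting.

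Section 2 states the problem. Section 3 introduces the regularization and proves the estimate. Section 4 contains the convergence theorem and an example that answers a question raised in [3, Remark 4.4]. Section 5 concludes.

## 2. The bilevel problem

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$, and $B_r$ for the closed ball of $\mathbb R^n$ with center $0$ and radius $r$. A sequence $(x_k)$ of Lipschitz functions *converges strongly-weakly* to $x$ if $\|x_k-x\|_\infty\to0$ and $\dot x_k\rightharpoonup\dot x$ in $L^2([0,T],\mathbb R^n)$.

Fix $T>0$, times $0<t_1<\dots<t_N<T$, a point $\xi\in\mathbb R^n$, a non-empty compact set $\Theta\subset\mathbb R^m$, and continuous functions $\phi:\mathbb R^n\to\mathbb R$ and $J:(\mathbb R^n)^N\to\mathbb R$. The functional
$$\mathcal J(x):=J(x(t_1),\dots,x(t_N))$$
is continuous for the uniform norm. For each $\theta\in\Theta$, let $f_\theta$ and $g^1_\theta$ be $C^1$ vector fields on $\mathbb R^n$. As in [3], the following hypotheses are in force throughout.

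**(H1)** For each compact $K\subset\mathbb R^n$, the maps $\theta\mapsto f_\theta(x)$ and $\theta\mapsto g^1_\theta(x)$ are Lipschitz on $\Theta$, uniformly in $x\in K$.

**(H2)** There is $c\ge0$ such that $|f_\theta(x)|\le c(1+|x|)$ and $|g^1_\theta(x)|\le c(1+|x|)$ on $\Theta\times\mathbb R^n$.

Given $\theta$, the lower-level OCP is to minimize $\phi(x(T))$ over the solutions of
$$\dot x=f_\theta(x)+u_1(t)g^1_\theta(x),\qquad x(0)=\xi,\tag{1}$$
where $u_1:[0,T]\to[-1,1]$ is measurable. We denote its set of optimal trajectories by $S(\theta,0)$.

**Definition 2.1.** The optimistic bilevel problem is
$$\text{minimize }\mathcal J(x)\ \text{ over all pairs }(\theta,x)\text{ with }\theta\in\Theta,\ x\in S(\theta,0).\tag{$P_0$}$$
Its value is denoted by $\alpha$.

## 3. The regularized lower-level OCP

Let $g^2,\dots,g^n$ be bounded $C^1$ vector fields on $\mathbb R^n$, as in [3, Section 3]. For $\lambda=(\theta,\varepsilon)$ in the compact set $\Lambda:=\Theta\times[0,1]$, let $G_\lambda(x)$ be the matrix with columns $g^1_\theta(x),\varepsilon g^2(x),\dots,\varepsilon g^n(x)$. The regularized system is
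$$\dot x=F_\lambda(x,u(t)):=f_\theta(x)+G_\lambda(x)u(t),\qquad x(0)=\xi.\tag{2}$$
The control $u$ belongs to the set $\mathcal U_n$ of measurable maps $[0,T]\to B_1$, identified when equal almost everywhere. Let $S(\theta,\varepsilon)$ be the set of trajectories of (2) that minimize $\phi(x(T))$. This agrees with Section 2, since for $\varepsilon=0$ the systems (1) and (2) have the same trajectories.

By (H2) and the boundedness of the $g^j$, there is $c'$ such that $|F_\lambda(x,\omega)|\le c'(1+|x|)$ for all $\lambda\in\Lambda$, $x\in\mathbb R^n$ and $\omega\in B_1$. By the Cauchy–Lipschitz theorem and Gronwall's lemma, (2) therefore has a unique solution $x_{\lambda,u}$ on $[0,T]$, and
$$1+|x_{\lambda,u}|\le R:=(1+|\xi|)e^{c'T},\qquad |\dot x_{\lambda,u}|\le c'R\quad\text{a.e.}\tag{3}$$

We equip $\mathcal U_n$ with the distance
$$d(u,v):=\max_{0\le t\le T}\Big|\int_0^t\big(v(s)-u(s)\big)\,ds\Big|.$$
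Taking primitives maps $(\mathcal U_n,d)$ isometrically onto the set of $1$-Lipschitz functions $[0,T]\to\mathbb R^n$ vanishing at $0$. Hence *$(\mathcal U_n,d)$ is compact*, by the Arzelà–Ascoli theorem.

**Lemma 3.1.** *For each $\lambda\in\Lambda$ there is a constant $C_\lambda$ such that, for all $\mu\in\Lambda$ and $u,v\in\mathcal U_n$,*
$$\|x_{\mu,v}-x_{\lambda,u}\|_\infty\le C_\lambda\big(|\mu-\lambda|+d(u,v)\big).$$
*In particular, $(\lambda,u)\mapsto x_{\lambda,u}$ is continuous from $\Lambda\times\mathcal U_n$ to $C([0,T],\mathbb R^n)$.*

*Proof.* Put $x:=x_{\lambda,u}$, $y:=x_{\mu,v}$, $\delta:=|\mu-\lambda|+d(u,v)$ and $A(t):=G_\lambda(x(t))$. There is a constant $M$, independent of $\mu$, $u$ and $v$, such that
$$|F_\mu(y,v)-F_\lambda(y,v)|\le M\delta,\qquad |F_\lambda(y,v)-F_\lambda(x,v)|\le M|y-x|,\qquad |A|,\,|\dot A|\le M$$
almost everywhere. The first bound follows from (3), (H1) and the boundedness of the $g^j$. The others follow from (3), because for the fixed $\lambda=(\theta,\varepsilon)$ the $C^1$ maps $f_\theta$ and $G_\lambda$ are Lipschitz on $B_R$. In particular, $A$ is Lipschitz.

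Define
$$w(t):=\int_0^t\big(v(s)-u(s)\big)\,ds,\qquad z:=y-x-Aw.$$
Then $z(0)=0$, $|w|\le\delta$ and $|y-x|\le|z|+M\delta$. Since the system is affine in the control, we have $\dot x+A\dot w=F_\lambda(x,v)$. Thus
$$\dot z=F_\mu(y,v)-F_\lambda(x,v)-\dot Aw,$$
where the first two terms now involve the same control. Consequently,
$$|\dot z|\le M|y-x|+2M\delta\le M\big(|z|+(M+2)\delta\big)\quad\text{a.e.},$$
and Gronwall's lemma gives $|y-x|\le|z|+(M+2)\delta\le(M+2)e^{MT}\delta$. $\square$

## 4. Convergence analysis and illustration

For $\varepsilon\in(0,1]$, the regularized bilevel problem is
$$\text{minimize }\mathcal J(x)\ \text{ over all pairs }(\theta,x)\text{ with }\theta\in\Theta,\ x\in S(\theta,\varepsilon).\tag{$P_\varepsilon$}$$
We gather the feasible sets of these problems and of $(P_0)$ into
$$\Sigma:=\{(\theta,\varepsilon,x)\ ;\ (\theta,\varepsilon)\in\Lambda,\ x\in S(\theta,\varepsilon)\}\subset\Lambda\times C([0,T],\mathbb R^n).$$

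**Proposition 4.1.** *The set $\Sigma$ is compact, and $S(\lambda)\ne\emptyset$ for every $\lambda\in\Lambda$.*

*Proof.* By Lemma 3.1, $\Phi(\lambda,u):=\phi(x_{\lambda,u}(T))$ is continuous on the compact space $\Lambda\times\mathcal U_n$. So $\Phi(\lambda,\cdot)$ attains its minimum, and $S(\lambda)\neq\emptyset$. The set
$$\bigcap_{v\in\mathcal U_n}\{(\lambda,u)\in\Lambda\times\mathcal U_n\ ;\ \Phi(\lambda,u)\le\Phi(\lambda,v)\}$$
is closed, hence compact. Its image under the continuous map $(\lambda,u)\mapsto(\lambda,x_{\lambda,u})$ is $\Sigma$. $\square$

In [3], optimistic solutions are defined by minimizing $\mathcal J$ first over $S(\theta,\varepsilon)$ and then over $\theta$. By Proposition 4.1, each $S(\theta,\varepsilon)$ is non-empty and compact, so the inner minimum is attained. That definition therefore gives the same solutions and values as ours.

The two alternative hypotheses of [3, Theorem 4.3] are the following.

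**(H)** For each $\theta\in\Theta$, the set $S(\theta,0)$ is a singleton.

**(H″)** For each $\theta\in\Theta$ and $x\in S(\theta,0)$, there are $y_\varepsilon\in S(\theta,\varepsilon)$, $\varepsilon\in(0,1]$, converging strongly-weakly to $x$ as $\varepsilon\downarrow0$.

**Theorem 4.2.** *Let the data be as in Sections 2 and 3, with* (H1) *and* (H2) *satisfied. Then $(P_\varepsilon)$ has a solution for every $\varepsilon\in[0,1]$. For $\varepsilon\in(0,1]$, let $(\theta_\varepsilon,x_\varepsilon)$ be any solution.*

(i) *Every sequence in $(0,1]$ tending to $0$ has a subsequence $(\varepsilon_k)$ such that $\theta_{\varepsilon_k}\to\theta^*$ and $x_{\varepsilon_k}\to x^*$ strongly-weakly, for some $\theta^*\in\Theta$ and $x^*\in S(\theta^*,0)$.*

(ii) *If* (H) *or* (H″) *holds, then every such limit $(\theta^*,x^*)$ solves $(P_0)$, and $\mathcal J(x_\varepsilon)\to\alpha$ as $\varepsilon\downarrow0$.*

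*Proof.* The feasible set of $(P_\varepsilon)$ is the slice of $\Sigma$ at $\varepsilon$. It is non-empty and compact, so $\mathcal J$ attains its minimum there.

(i) The points $(\theta_\varepsilon,\varepsilon,x_\varepsilon)$ lie in the compact set $\Sigma$, so along a subsequence they converge to some $(\theta^*,0,x^*)\in\Sigma$. Uniform convergence gives $\int_0^T h\cdot(\dot x_{\varepsilon_k}-\dot x^*)\,dt\to0$ for every step function $h$. By density and the bound (3) on the derivatives, the same holds for every $h\in L^2([0,T],\mathbb R^n)$.

(ii) Let $(\bar\theta,\bar x)$ solve $(P_0)$. We claim that there are $y_\varepsilon\in S(\bar\theta,\varepsilon)$ converging uniformly to $\bar x$ as $\varepsilon\downarrow0$. Under (H″) this is assumed. Under (H) any choice of $y_\varepsilon$ works: the points $(\bar\theta,\varepsilon,y_\varepsilon)$ lie in the compact set $\Sigma$, and their only possible cluster point as $\varepsilon\downarrow0$ is $(\bar\theta,0,\bar x)$.

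Since $(\theta^*,x^*)$ is feasible for $(P_0)$ and $(\bar\theta,y_\varepsilon)$ is feasible for $(P_\varepsilon)$,
$$\alpha\le\mathcal J(x^*)=\lim_{k\to\infty}\mathcal J(x_{\varepsilon_k})\le\lim_{k\to\infty}\mathcal J(y_{\varepsilon_k})=\mathcal J(\bar x)=\alpha.$$
Hence $(\theta^*,x^*)$ solves $(P_0)$. By (i), every sequence of values of $\varepsilon$ tending to $0$ thus has a subsequence along which $\mathcal J(x_\varepsilon)\to\alpha$. Therefore $\mathcal J(x_\varepsilon)\to\alpha$ as $\varepsilon\downarrow0$. $\square$

**Remark 4.3.** Assertions (i) and (ii) are the conclusions of [3, Theorem 4.3]. The statement there calls $x^*$ a solution of the lower-level problem numbered (17); its proof shows that the problem with $\varepsilon=0$ is meant.

The existence of solutions to $(P_\varepsilon)$ is a hypothesis of that theorem, and existence for $(P_0)$ is obtained in [3, Theorem 2.4] under a uniqueness or stability assumption. Here both hold without such assumptions. We have not used the differentiability of $\phi$, a lower bound on $J$, or the hypothesis (H3) of [3] that $g^1_\theta,g^2,\dots,g^n$ span $\mathbb R^n$. Finally, (H) or (H″) was needed only at one solution $(\bar\theta,\bar x)$ of $(P_0)$. $\square$

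### 4.1. Illustration of the role of the hypotheses

It is asked in [3, Remark 4.4] whether every optimal trajectory of the lower level can be approximated by optimal trajectories of the regularized lower levels, that is, whether (H″) always holds. Optimistic problems are known to be unstable under general perturbations [5, 11]. The next example shows that this particular regularization is no exception.

Take $n=2$, $N=1$, $\Theta=\{0\}$, $\xi=0$, and
$$\dot x_1=u_1,\qquad\dot x_2=\varepsilon u_2,\qquad\phi(a)=a_2,\qquad J(a)=(a_1-t_1)^2\quad(a\in\mathbb R^2).$$
Hypotheses (H1), (H2) and the spanning condition (H3) hold.

For $\varepsilon=0$, every trajectory has $x_2\equiv0$ and is optimal at the lower level. The control $u_1\equiv1$ gives $\bar x(t)=(t,0)$, so $\alpha=0$.

For $\varepsilon>0$, we have $\phi(x(T))\ge-\varepsilon T$, with equality if and only if $u_2=-1$ almost everywhere. Since $|u|\le1$, this forces $u_1=0$. Thus $S(0,\varepsilon)$ consists of the single trajectory $x_\varepsilon(t)=(0,-\varepsilon t)$, which tends to $0\ne\bar x$, and (H″) fails. Moreover,
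$$\mathcal J(x_\varepsilon)=\mathcal J(0)=t_1^2>\alpha.$$
Both conclusions of Theorem 4.2(ii) fail, even though every regularized lower-level problem has a unique solution.

## 5. Concluding remarks

The proof uses two structural features of the problem. The dynamics are affine in the control, which produces the cancellation in Lemma 3.1. The set of admissible controls does not depend on $(\theta,\varepsilon)$, which makes optimality a closed condition in Proposition 4.1. State or terminal constraints would in general remove the second feature, and they are not covered here. The Pontryagin maximum principle [12] and the spanning condition serve in [3] to compute regularized solutions, and they play no part in the convergence theorem.

## References

[1] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, P. A. Lotito: *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim. 2 (2012) 511–546; arXiv:1107.0161.

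[2] H. Attouch: *Variational Convergence for Functions and Operators*, Pitman, Boston (1984).

[3] T. Bayen, F. Mairet: *Approximation of bilevel optimization problems involving an optimal control problem at the lower level*, J. Convex Analysis 33/3&4 (2026) 597–614.

[4] C. Berge: *Topological Spaces*, Oliver and Boyd, Edinburgh (1963).

[5] F. Caruso, M. C. Ceparano, J. Morgan: *Lower Stackelberg equilibria: from bilevel optimization to Stackelberg games*, CSEF Working Paper 715 (2024).

[6] F. H. Clarke, Y. S. Ledyaev, R. J. Stern, P. R. Wolenski: *Nonsmooth Analysis and Control Theory*, Springer, New York (1998).

[7] B. S. Goh: *The second variation for the singular Bolza problem*, SIAM J. Control 4 (1966) 309–325.

[8] J. Kurzweil, J. Jarník: *Limit processes in ordinary differential equations*, Z. Angew. Math. Phys. 38 (1987) 241–256.

[9] M. B. Lignola, J. Morgan: *Topological existence and stability for Stackelberg problems*, J. Optim. Theory Appl. 84 (1995) 145–169.

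[10] P. Mehlitz, G. Wachsmuth: *Bilevel optimal control: existence results and stationarity conditions*, in: *Bilevel Optimization: Advances and Next Challenges*, S. Dempe, A. Zemkoho (eds.), Springer, Cham (2020) 451–484; numbering as in arXiv:1906.08026.

[11] J. O. Royset: *On stability in optimistic bilevel optimization*, arXiv:2408.13323 (2024).

[12] L. S. Pontryagin, V. G. Boltyanskiy, R. V. Gamkrelidze, E. F. Mishchenko: *Mathematical Theory of Optimal Processes*, Pergamon Press, Oxford (1964).

[13] D. Salas: *Introduction to bilevel optimization: a perspective from variational analysis*, arXiv:2511.05793 (2025).

[14] C. Silva, E. Trélat: *Smooth regularization of bang-bang optimal control problems*, IEEE Trans. Autom. Control 55/11 (2010) 2488–2499.

[15] R. Suttner: *Stabilization of control-affine systems by local approximations of trajectories*, arXiv:1805.05991 (2018).

[16] E. Trélat: *Some properties of the value function and its level sets for affine control systems with quadratic cost*, J. Dynam. Control Systems 6 (2000) 511–541; numbering as in arXiv:math/0607424.
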